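# A short proof of fast convergence for an inertial system with dry friction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In a Hilbert space, Adly, Attouch and Le studied an inertial system that combines dry friction, a vanishing viscous damping $\alpha/s$ and implicit Hessian-driven damping. We give a short, self-contained proof of their convergence theorem. The objective $f$ is convex, attains its minimum, and has a gradient that is Lipschitz continuous on bounded sets. The weight $\beta$ of the gradient inside the friction term is positive, a condition that cannot be dropped. The friction only multiplies the gradient by a scalar that is at least $\beta$. Differentiating one squared distance then gives an integral estimate from which the whole theorem follows, without duality or any analysis of the friction threshold. We obtain weak convergence to a minimizer and an integral estimate of the gradients for $\alpha>1$. The rates $\mathcal O(1/s^2)$ for the values and $\mathcal O(1/s)$ for the gradients, originally stated for $\alpha>3$, are proved for $\alpha\ge3$, with $o$ in place of $\mathcal O$ when $\alpha>3$.

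Mathematics Subject Classifications: 37N40, 46N10, 65K10, 90C25.

Key words and phrases: convex optimization; inertial dynamic; dry friction; time scaling; averaging; implicit Hessian-driven damping.

## 1 Introduction

Many inertial dynamics used in optimization come from a first order equation by a change of time followed by an averaging, a method due to Attouch, Boţ and Nguyen [6]. Adly, Attouch and Le [4] applied it to a doubly nonlinear equation with dry friction. Their main result, [4, Theorem 4.1], gives accelerated rates and weak convergence for the resulting second order system. In this paper we prove that theorem directly from the equation.

Let $\mathcal H$ be a real Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Unless otherwise stated, we assume that

$$
(\mathcal A)\quad
\begin{cases}
f:\mathcal H\to\mathbb R\text{ is convex and of class }C^1,\text{ and }S:=\operatorname{argmin}f\neq\emptyset;\\
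\nabla f\text{ is Lipschitz continuous on bounded sets};\\
\varphi=r\|\cdot\|,\text{ and }r,\gamma,\beta>0.
\end{cases}
$$

We write $F=f-\inf_{\mathcal H}f$. The first order system of [4] is

$$
\text{(DRYAD)}\qquad \gamma\big(\dot x+\beta\nabla f(x)\big)+\partial\varphi\big(\dot x+\beta\nabla f(x)\big)+\nabla f(x)\ni0 .
$$

For $\alpha>1$ and $s\ge s_0>0$, its inertial version is

$$
\text{(iDRYAD)}\qquad \ddot z+\frac\alpha s\dot z+\frac{\gamma\beta+1}{\gamma}\nabla f(y)+\frac1\gamma\nabla\varphi_{\lambda}\big(-\lambda\nabla f(y)\big)=0,
$$

where $\varphi_\lambda$ is the Moreau envelope of $\varphi$, and

$$
a=\alpha-1,\qquad y(s)=z(s)+\frac sa\,\dot z(s),\qquad \lambda=\frac{s}{\gamma a}. \tag{1.1}
$$

Solution trajectories are understood in the classical sense.

Theorem 4.1 of [4] asserts that $z(s)$ converges weakly to a point of $S$ when $\alpha>1$, and that, when $\alpha>3$,

$$
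F(z(s))=\mathcal O(1/s^2),\qquad \|\nabla f(z(s))\|=\mathcal O(1/s),\qquad \int_{s_0}^{\infty}s^3\|\nabla f(y(s))\|^2\,ds<\infty .
$$

The condition $\beta>0$ is implicit in that statement. The standing assumptions of [4] allow $\beta=0$, but its introduction explains that only approximate critical points are then reached. In fact all four conclusions can fail in that case (Example 5.1).

To our knowledge, the only earlier proof is the one in [4]. It has three stages.

1. A dual flow, involving the Fenchel conjugate $f^*$, is studied with a Bregman distance. This shows that the gradient eventually stays below the threshold $r$, after which (DRYAD) is a gradient flow.
2. The convergence theorem for the gradient flow is applied, and its rates are rescaled in time.
3. As in [6], $z$ is written as an average of $y$ against a probability measure, up to an error term. Jensen's inequality then transfers the pointwise rate of $F(y)$ to $F(z)$.

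We remove the first stage by observing that the last two terms of (iDRYAD) add up to $m(s)\nabla f(y)$ with $m(s)\ge\beta$, on both sides of the threshold. We shorten the other two by working with the integral $\int sF(y(s))\,ds$ instead of a pointwise rate. The core of the proof consists of three inequalities, each obtained by a single differentiation. For $p\in S$,

$$
\begin{aligned}
\frac{d}{ds}\|y-p\|^2&\le-\frac{2\beta}{a}\,sF(y),\\
\frac{d}{ds}\big(s^2F(y)\big)&\le2sF(y)-\frac\beta a\,s^3\|\nabla f(y)\|^2,\\
\frac{d}{ds}\big(s^aF(z)\big)&\le a\,s^{a-1}F(y).
\end{aligned}
$$

The first bounds that integral, and the other two convert the bound into the required estimates. They hold from the initial time and for arbitrary Cauchy data, so they also give an explicit constant and cover $\alpha=3$. We use no result of [4] and no convergence theorem for gradient flows.

### 1.1 Historical background

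We recall where the damping terms come from, and which of our arguments are borrowed.

#### 1.1.1 Viscous friction

The coefficient $\alpha/s$ comes from the continuous model of Nesterov's method due to Su, Boyd and Candès [13]. The estimates we use for the first order equation are classical for the gradient flow, see Brézis [9] and [6, Theorem 1]. Weak convergence of that flow is due to Bruck [10], and the argument we reproduce for it is Opial's [12].

#### 1.1.2 Dry friction

Adly, Attouch and Cabot [3] studied stabilization in finite time under dry friction. Adly and Attouch [2] combined dry friction with time scaling and averaging in the case $\beta=0$. More recently, Adly [1] treated an autonomous system with implicit Hessian-driven damping, in which the friction acts on the velocity alone. The expression of the friction through the projection onto a ball already appears in [4, Section 3], where it serves to write the dual flow. Here we use it in the primal equation, as a scalar factor.

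#### 1.1.3 Hessian-driven damping and averaging

Evaluating the gradient at an extrapolated point to obtain Hessian-driven damping goes back to Alecsa, László and Pinţa [5]. The change of variable (1.1) is taken from [6]. Theorem 2 there treats the frictionless system, including the rate $o(1/s^2)$ for $\alpha>3$. Gradient flows with a state-dependent scalar factor are studied in [7], by inverting a change of time.

The idea of bounding the derivative of $s^aF(z)$ is found in Attouch, Chbani and Riahi [8, proof of Theorem 2.1], for a third order system and $a=4$. They obtain the bound from Jensen's inequality and difference quotients. We use the gradient inequality instead.

### 1.2 Contents

Section 2 reduces (iDRYAD) to a first order equation for $y$ and studies that equation. Section 3 passes from $y$ to $z$, which completes the proof of the main theorem. The remaining sections are complements. Section 4 recovers the convergence results of [4] for (DRYAD) and its dual when $f$ is convex, and Section 5 gives two examples concerning the parameters.

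## 2 Study of the underlying first order system

### 2.1 Dry friction seen as a scalar factor

The projection onto the closed ball $B(0,r)$ is
$$Pg=\frac{r}{\max\{r,\|g\|\}}\,g .$$
For $\lambda>0$ we have $Pg\in\partial\varphi\big(\lambda(g-Pg)\big)$, since this subdifferential is $B(0,r)$ if $\|g\|\le r$, and $\{rg/\|g\|\}$ otherwise. This is the usual soft thresholding formula $\operatorname{prox}_{\lambda\varphi}(\lambda g)=\lambda(g-Pg)$.

As $\nabla\varphi_\lambda=(I-\operatorname{prox}_{\lambda\varphi})/\lambda$ and $P$ is odd, we get $\nabla\varphi_\lambda(-\lambda g)=-Pg$. Therefore

$$
\frac{\gamma\beta+1}{\gamma}\,g+\frac1\gamma\nabla\varphi_\lambda(-\lambda g)=M(g)\,g,
\qquad
M(g):=\beta+\frac1\gamma\Big(1-\frac{r}{\max\{r,\|g\|\}}\Big)\ge\beta. \tag{2.1}
$$

Let $z$ solve (iDRYAD). Differentiating (1.1) gives $\dot y=\frac sa\big(\ddot z+\frac\alpha s\dot z\big)$. With $m(s)=M(\nabla f(y(s)))$, we obtain

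$$
\dot y(s)=-\frac sa\,m(s)\,\nabla f(y(s)),\qquad m(s)\ge\beta. \tag{2.2}
$$

This is all that we need to know about the friction.

### 2.2 Energy estimates and weak convergence

**Proposition 2.1** *Assume $(\mathcal A)$, let $a>0$, and let $y\in C^1([s_0,\infty);\mathcal H)$ satisfy (2.2). Then:*

(i) *for each $p\in S$, the function $\|y(\cdot)-p\|$ is nonincreasing, and*
$$
\int_{s_0}^\infty sF(y(s))\,ds\le\frac{a}{2\beta}\|y(s_0)-p\|^2; \tag{2.3}
$$

(ii) $\displaystyle\int_{s_0}^\infty s^3\|\nabla f(y(s))\|^2\,ds<\infty$;

(iii) *$y(s)$ converges weakly to a point of $S$ as $s\to\infty$.*

**Proof.** (i) By convexity, $\langle\nabla f(y),y-p\rangle\ge F(y)\ge0$. Hence

$$
\frac{d}{ds}\|y-p\|^2=-\frac{2s}{a}\,m(s)\,\langle\nabla f(y),y-p\rangle\le-\frac{2\beta}{a}\,sF(y), \tag{2.4}
$$

and it suffices to integrate.

(ii) By (2.2),

$$
\frac{d}{ds}\big(s^2F(y)\big)+\frac\beta a\,s^3\|\nabla f(y)\|^2\le2sF(y). \tag{2.5}
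$$

The right-hand side is integrable by (2.3). Since $F\ge0$, integration gives (ii). It also shows that $s^2F(y(s))$ is bounded, so $F(y(s))\to0$.

(iii) The trajectory $y$ is bounded by (i). Its weak sequential cluster points as $s\to\infty$ lie in $S$, because $F(y(s))\to0$ and the continuous convex function $F$ is weakly lower semicontinuous. Let $p,q$ be two of them. By (i),

$$
2\langle y(s),q-p\rangle=\|y(s)-p\|^2-\|y(s)-q\|^2+\|q\|^2-\|p\|^2
$$

has a limit. Thus $\langle p,q-p\rangle=\langle q,q-p\rangle$, that is, $p=q$. A bounded trajectory with only one such cluster point converges weakly to it. ∎

## 3 Applying the first order estimates to (iDRYAD)

By (1.1), we have $s\dot z=a(y-z)$, or equivalently

$$
\frac{d}{ds}\big(s^az(s)\big)=a\,s^{a-1}y(s). \tag{3.1}
$$

Together with Proposition 2.1, this gives the following theorem, which contains [4, Theorem 4.1].

**Theorem 3.1** *Assume $(\mathcal A)$ and $\alpha>1$. Let $z:[s_0,\infty)\to\mathcal H$ be a solution trajectory of (iDRYAD), and set $y(s)=z(s)+\frac{s}{\alpha-1}\dot z(s)$. Then:*

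(i) *(convergence of values) if $\alpha\ge3$, then for all $p\in S$ and $s\ge s_0$,*
$$
f(z(s))-\inf_{\mathcal H}f\le\frac1{s^2}\Big(s_0^2F(z(s_0))+\frac{(\alpha-1)^2}{2\beta}\|y(s_0)-p\|^2\Big),
$$
*and if $\alpha>3$ the left-hand side is $o(1/s^2)$;*

(ii) *(convergence of gradients) $\|\nabla f(z(s))\|$ is $\mathcal O(1/s)$ if $\alpha\ge3$, and $o(1/s)$ if $\alpha>3$;*

(iii) *(integral estimate)* $\displaystyle\int_{s_0}^\infty s^3\Big\|\nabla f\Big(z(s)+\frac{s}{\alpha-1}\dot z(s)\Big)\Big\|^2ds<\infty$;

(iv) *(convergence of the trajectory) $z(s)$ converges weakly to a point of $S$ as $s\to\infty$.*

**Proof.** By Section 2.1, Proposition 2.1 applies to $y$.

(i) From $s\dot z=a(y-z)$ and the convexity of $f$,

$$
\frac{d}{ds}\big(s^aF(z)\big)=a\,s^{a-1}\big(F(z)+\langle\nabla f(z),y-z\rangle\big)\le a\,s^{a-1}F(y).
$$

Integrate from $s_0$ to $s$ and divide by $s^{a-2}=s^{\alpha-3}$:

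$$
s^2F(z(s))\le\Big(\frac{s_0}{s}\Big)^{\alpha-3}s_0^2F(z(s_0))+a\int_{s_0}^s\Big(\frac us\Big)^{\alpha-3}uF(y(u))\,du .
$$

If $\alpha\ge3$, the two weights are at most $1$, and (2.3) gives the stated bound. If $\alpha>3$, they also tend to $0$ as $s\to\infty$ for each fixed $u$. The right-hand side then tends to $0$ by dominated convergence.

(ii) Fix $p\in S$ and a closed ball $B(p,R)$ that contains $z(s_0)$ and the bounded trajectory $y$. Integrating (3.1) gives

$$
s^a\|z(s)-p\|=\Big\|s_0^a(z(s_0)-p)+\int_{s_0}^sa\,u^{a-1}(y(u)-p)\,du\Big\|\le s^aR,
$$

so $z$ stays in $B(p,R)$. Let $L>0$ be a Lipschitz constant of $\nabla f$ on $B(p,2R)$, and put $h=\nabla f(z)/L$. Since $\nabla f(p)=0$, we have $\|h\|\le R$, and the segment from $z$ to $z-h$ lies in $B(p,2R)$. The usual descent inequality (compare [11, Theorem 2.1.5]) gives

$$
0\le F(z-h)\le F(z)-\langle\nabla f(z),h\rangle+\frac L2\|h\|^2=F(z)-\frac1{2L}\|\nabla f(z)\|^2 .
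$$

Thus (ii) follows from (i).

(iii) This is Proposition 2.1(ii).

(iv) Let $p\in S$ be the weak limit of $y$, and let $v\in\mathcal H$. Since the denominator $s^a$ tends to $\infty$, L'Hôpital's rule and (3.1) give

$$
\lim_{s\to\infty}\langle z(s),v\rangle=\lim_{s\to\infty}\frac{\langle s^az(s),v\rangle}{s^a}=\lim_{s\to\infty}\langle y(s),v\rangle=\langle p,v\rangle .
$$

The theorem is proved. ∎

**Remark 3.1** The Lipschitz continuity of $\nabla f$ was used only in (ii). The constant in (i) depends on neither $r$ nor $\gamma$.

## 4 Consequences for (DRYAD) and its dual

Let $x$ solve (DRYAD) and set $g(t)=\nabla f(x(t))$. The inclusion means that $\dot x+\beta g=\operatorname{prox}_{\varphi/\gamma}(-g/\gamma)$. By Section 2.1, this reads

$$
\dot x=-\frac{\gamma\beta+1}{\gamma}\,g+\frac1\gamma Pg=-M(g)\,g. \tag{4.1}
$$

Since $x(t)\in\partial f^*(g(t))$, equation (4.1) is the dual inclusion of [4, Theorem 3.1], with $x(t)$ as the selected subgradient. By Fenchel's equality, the Bregman distance used there is simply

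$$
f^*(0)-f^*(g(t))+\langle x(t),g(t)\rangle=F(x(t)).
$$

The next statement therefore recovers Theorem 3.1 and Corollary 3.1 of [4], with no differentiability of $f^*$. For $\alpha>2$, it also gives the rate in [4, Theorem 5.1].

**Proposition 4.1** *Assume $(\mathcal A)$, with $S\ne\emptyset$ weakened to $\inf_{\mathcal H}f>-\infty$. Let $x:[t_0,\infty)\to\mathcal H$ be a solution trajectory of (DRYAD), and let $g=\nabla f(x)$. Then:*

(i) *$F(x(\cdot))$ is nonincreasing, and $\|g(t)\|=o(1/\sqrt t)$;*

(ii) *if $S\neq\emptyset$, then $F(x(t))=o(1/t)$, $\int_{t_0}^\infty t\|g(t)\|^2dt<\infty$, and $x(t)$ converges weakly to a point of $S$;*

(iii) *if $\alpha>2$ and $w$ solves $w(s)+\frac sa\dot w(s)=g\big(\frac{s^2}{2a}\big)$ with $a=\alpha-1$, then $\|w(s)\|=o(1/s)$.*

**Proof.** A nonnegative, nonincreasing, integrable function $k$ is $o(1/t)$, because $\frac t2k(t)\le\int_{t/2}^tk(u)\,du$ for large $t$.

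(i) By (4.1), $\frac{d}{dt}F(x)\le-\beta\|g\|^2$. So $F(x)$ is nonincreasing and $\|g\|^2$ is integrable. The function $g$ is locally Lipschitz continuous, and the monotonicity of $\nabla f$ gives, for almost every $t$,
$$0\le\langle\dot g,\dot x\rangle=-\tfrac12M(g)\,\tfrac{d}{dt}\|g\|^2 .$$
Hence $\|g\|^2$ is nonincreasing, and so it is $o(1/t)$.

(ii) For large $s$, the function $y(s)=x(s^2/2)$ satisfies (2.2) with $a=1$. Proposition 2.1 gives the last two assertions, and shows that $F(x)$ is integrable. Being nonincreasing, $F(x)$ is $o(1/t)$.

(iii) By (i), $\frac{d}{ds}(s^aw)=a\,s^{a-1}g\big(\frac{s^2}{2a}\big)$ has norm $o(s^{a-2})$. Since $a>1$, integration gives $s^a\|w(s)\|=o(s^{a-1})$. ∎

## 5 Examples

In both examples, $\mathcal H=\mathbb R$ and $f(x)=x^2/2$.

**Example 5.1** The assumption $\beta>0$ is necessary in Theorem 3.1. If $\beta=0$, then $M(g)=0$ for $|g|\le r$. By (2.1), the constant function $z\equiv r/2$ solves (iDRYAD). It satisfies none of the four conclusions of [4, Theorem 4.1].

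**Example 5.2** The rate in Proposition 4.1(iii) is stated in [4, Theorem 5.1] for all $\alpha>1$, but the restriction $\alpha>2$ is necessary. The function $x(t)=re^{-\beta t}$ solves (DRYAD) for $t\ge0$, and $g=x>0$. Take $w(s_0)=g\big(\frac{s_0^2}{2a}\big)$. Then $s^aw(s)$ is increasing, so $w(s)\ge(s_0/s)^aw(s_0)>0$. Hence $w(s)$ is not $o(1/s)$ when $1<\alpha\le2$.

## 6 Conclusion

For $\varphi=r\|\cdot\|$ and $\beta>0$, dry friction changes the speed of the extrapolated point $y$ but not its direction, and the factor $m(s)$ never falls below $\beta$. Under $(\mathcal A)$, the distance from $y$ to a minimizer therefore controls $\int sF(y(s))\,ds$ from the initial time on. This one estimate leads to weak convergence and the integral bound on the gradients for $\alpha>1$, and to the accelerated rates for $\alpha\ge3$. The time at which the gradient crosses the friction threshold plays no part in the proof.
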